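# CLASSIFICATION AGAINST THE DEADLY TRIAD: OFF-POLICY VALUE LEARNING WITH HL-GAUSSIAN AND A LEARNED SUPPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

HL-Gaussian learns value functions by classification, and Adaptive HL-Gaussian also learns the support of its histogram. Their analyses bound the error of one update, which leaves open whether bootstrapping succeeds and whether the support settles. We show that a cross-entropy fit preserves the distribution of the error relative to every function whose truncations are linear in the features. This yields off-policy guarantees without Bellman completeness, and they survive the addition of arbitrary features. Our main theorem concerns Q-learning with damped HL-Gaussian targets and a support that doubles when the projection error is large. If the features represent the truncations of $Q^*$ and the data satisfy pushforward coverage, it finds a near-optimal policy in polynomial time, and its support stays within a constant factor of the true value scale. Regression on Bellman targets with the squared loss can fail under the same assumptions. For unmodified HL-Gaussian, we also determine the worst-case cost of a wide support, and the asymptotically exact number of bins needed to keep a target-tracking support from diverging.

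## 1 Introduction

Value-based reinforcement learning combines function approximation, bootstrapping and off-policy data. With the mean squared error (MSE), this "deadly triad" can diverge even when the true value function is representable (Baird, 1995; Tsitsiklis & Van Roy, 1996). The usual remedy in theory is Bellman completeness, which requires the function class to be closed under backups. Adding one feature can destroy it (Chen & Jiang, 2019). In practice, training often improves when MSE is replaced by the cross-entropy (CE) loss HL-Gaussian (Imani & White, 2018; Farebrother et al., 2024).

HL-Gaussian needs a support interval. The paper that introduced Adaptive HL-Gaussian, cited below as [AHL], bounds the temporal difference error by the CE loss and a projection error, and learns the interval by reducing the latter. Chang et al. (2026) take a related approach. However, these bounds concern a single fit. They do not show that repeated fits approach $Q^*$. Nor do they exclude a feedback loop in which a wider support inflates the values, which widen the support again.

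We therefore ask whether classification with a learned support can be correct where regression is not. The answer is yes, provided the features linearly represent $Q^*$ *truncated to every support*. This condition involves $Q^*$ alone, and the learner need not know which features are the useful ones.

We obtain three results.

1. Unmodified HL-Gaussian has an off-policy error bound that grows only as $\sqrt{\log C}$ in the coverage coefficient $C$ (Theorem 3.1).
2. A support that tracks the largest target is stable for every network once the number of bins passes a threshold of order $\sqrt{\log C}/(1-\gamma)$. The leading constant is sharp (Theorem 3.2).
3. Our main result is that a damped stochastic gradient version learns both $Q^*$ and its support in polynomial time (Theorem 3.3).

Under the coverage assumption of Theorem 3.3, the known method that avoids completeness is the tournament of Xie & Jiang (2021). It needs only realizability of $Q^*$, but it enumerates all pairs of candidate value functions. When $Q^*$ is a depth-$k$ decision tree on $n$ bits, our result lowers the dependence of the running time on $n$ and $k$ from $n^{\Omega(2^k)}$ to $n^{O(k)}$.

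## 2 Preliminaries

**Reinforcement Learning.** Consider a discounted MDP with finite action set $\mathcal A$, discount $\gamma\in(0,1)$ and rewards $|r|\le R$, where $R>0$. Write $x=(s,a)$. The optimal value function $Q^*$ is the fixed point of

$$(\mathcal TQ)(x)=\mathbb E\big[r+\gamma\max_{a'}Q(s',a')\mid x\big].$$

The data are independent transitions $(x,r,s')$ with $x\sim\mu$. The distribution $\mu$ need not come from any policy.

**Coverage.** The data have *pushforward coverage* $C\ge1$ if

$$\mathbb E\big[\max_{a'}g(s',a')\mid x\big]\le C\,\mathbb E_\mu g\qquad\text{for all }x\text{ and all }g\ge0,\tag{1}$$

and the same bound holds when $s'$ is the initial state. This follows from the assumption of Xie & Jiang (2021) that next-state and initial densities relative to $\mu$ are at most $C_{\mathcal S}$ and that $\mu(a|s)\ge1/C_{\mathcal A}$, with $C=C_{\mathcal S}C_{\mathcal A}$. *Average coverage* asks only that (1) hold after averaging over $x\sim\mu$.

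**HL-Gaussian in RL.** Divide $[-\xi,\xi]$ into $m$ bins of width $w=2\xi/m$ with centers $z_i$, and let $\sigma=\alpha w$. For a scalar target $y$, let $p_i(y)$ be the probability of bin $i$ under $\mathcal N(y,\sigma^2)$ conditioned on $[-\xi,\xi]$. The projection error is

$$\mathcal E(y)=\sum_ip_i(y)z_i-y.$$

Given features $\phi(x)\in\mathbb R^d$ with $\|\phi(x)\|\le1$, put $\bar\phi=(1,\phi)$. The head with weights $\Theta$ predicts

$$\hat p(x)=\operatorname{softmax}(\Theta\bar\phi(x)),\qquad Q_\Theta(x)=\sum_i\hat p_i(x)z_i.$$

The CE loss $-\sum_ip_i(y)\log\hat p_i(x)$ has gradient $(\hat p(x)-p(y))\bar\phi(x)^\top$. An *exact fit* is a stationary point of its expectation:

$$\mathbb E\big[(\hat p(x)-p(y))\bar\phi(x)^\top\big]=0.\tag{2}$$

In *fitted HL-Gaussian iteration*, $Q_0$ is bounded and $Q_{k+1}$ is an exact fit to $y=r+\gamma\max_{a'}Q_k(s',a')$. The features and support may change with $k$. This includes any deep network whose last layer is trained to stationarity.

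**Truncation Realizability.** A bounded function $f$ is *$(B,\varepsilon_0)$-truncation realizable* if for every $|u|\le\|f\|_\infty$ there is a vector $\theta_u$ with

$$\|\theta_u\|\le B,\qquad\big\|\min(f,u)-\theta_u^\top\bar\phi\big\|_\infty\le\varepsilon_0.\tag{3}$$

We say *exactly* if $\varepsilon_0=0$ for some $B$. Constants always qualify, because of the bias. So does a piecewise constant function whose cell indicators lie in the span of the features. If the span contains the ReLU units $(f-u)_+$ on a grid of mesh $\varepsilon_0$ covering the range of $f$, then (3) holds with that $\varepsilon_0$. Adding features affects only $B$, through the normalization.

## 3 Method

### 3.1 Error Distribution of HL-Gaussian

A least squares fit controls the second moment of its error. It may concentrate that error on rare state-action pairs, where off-policy backups then amplify it. A CE fit controls the whole distribution.

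**Proposition 3.1.** *Let $Q$ be an exact fit and let $f$ be exactly truncation realizable. Draw bin centers $\hat Z\sim\hat p(x)$ and $Z\sim p(y)$. Then $\hat Z-f(x)$ and $Z-f(x)$ have the same distribution. Consequently, for every convex $\psi$,*

$$\mathbb E_\mu\psi(Q-f)\le\mathbb E\,\psi\big(Z-f(x)\big).\tag{4}$$

For $f=0$, only stationarity in the output bias is used. Applying (4) to exponential moments gives a bound for the whole iteration.

**Theorem 3.1.** *Assume average coverage $C$. Run fitted HL-Gaussian iteration with bin widths at most $w$ and bandwidths at most $\sigma$. Suppose that at every step $f$ is exactly truncation realizable and takes values in the support. Let*

$$\nu=\operatorname{ess\,sup}\big|r+\gamma\max_{a'}f(s',a')-f(x)\big|.$$

*(i) For all $k$,*

$$\mathbb E_\mu|Q_k-f|\le\gamma^k\|Q_0-f\|_\infty+\frac{\nu+w/2+\sigma\sqrt{2\log(2C)}}{1-\gamma}.$$

*(ii) Fix $\gamma$, $\alpha$ and $\varepsilon>0$. For all large $m$ there is an instance with fixed features and support, $f=Q^*=0$ and $\nu=0$, in which*

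$$\liminf_k\mathbb E_\mu|Q_k-f|\ge(1-\varepsilon)\frac{\gamma\sigma\sqrt{2\log(2C)}}{1-\gamma}.$$

*Here $C\to\infty$ as $m\to\infty$.*

In a deterministic MDP, $\nu\le2\|f-Q^*\|_\infty$. Unmodified HL-Gaussian then approaches $Q^*$ off-policy, up to approximation and resolution errors, whatever other features are present.

### 3.2 Relationship between the Number of Bins and Support Stability

Since $\sigma=2\alpha\xi/m$, the error in Theorem 3.1 is proportional to the support radius. When the radius follows the targets, this closes a feedback loop. We study the rule examined in Section 4.3 of [AHL]:

$$\xi_k=\eta Y_k,\qquad Y_k=\operatorname{ess\,sup}\big|r+\gamma\max_{a'}Q_k(s',a')\big|.\tag{5}$$

If $Y_k=0$, set $Q_{k+1}=0$. For $\eta<1/\gamma$ the radius is bounded, because $Y_{k+1}\le R+\gamma\eta Y_k$. For larger $\eta$, stability depends on the number of bins.

**Theorem 3.2.** *Fix $\gamma$, $\alpha$ and $\eta>1/\gamma$. Consider fitted HL-Gaussian iteration with rule (5) on finite MDPs with $\min_x\mu(x)\ge1/C$. Define*

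$$m^*(C)=\frac{\eta\gamma\big(1+2\alpha\sqrt{2\log(2C)}\big)}{1-\gamma}.$$

*(i) If $m>m^*(C)$, then for every such MDP, every initialization and every sequence of features,*

$$\limsup_k\xi_k\le\frac{\eta R}{(1-\gamma)(1-m^*(C)/m)}.$$

*(ii) For every $\varepsilon>0$ and all large $m$, there is a $C$ with $m\ge(1-\varepsilon)m^*(C)$ and an instance in which $\xi_k$ diverges geometrically. It has six states, one action, zero rewards and fixed features, and each fit is a global minimizer.*

**Remark 1.** With $\gamma=0.99$, $\alpha=1.5$, $\eta=1.1$ and $C=10^6$, the threshold is about 1,900 bins. [AHL] uses 51 bins and reports a surge of values on Hopper for $\eta=1.1$ but not for $\eta=1$. This is consistent with Theorem 3.2, although a worst-case result cannot diagnose a particular run.

> **Key Finding:** (i) Relative to a truncation realizable function, a CE fit cannot make the errors more dispersed than those of its smoothed targets. This can replace Bellman completeness. (ii) A wide support is costly because the fit can assign the upper tail of the smoothing noise to a rare state, from which it is bootstrapped. This happens even when all targets are far from the boundary.

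### 3.3 Damped Adaptive HL-Gaussian Method

Theorem 3.1 assumes exact fits and an adequate support, and its term $\nu$ does not vanish in stochastic MDPs. We now remove these three restrictions.

To suppress noise, we move the target only a fraction $\beta$ of the way from the current prediction to the Bellman target. For a gradient step on MSE this merely rescales the step size. For CE it scales the signal by $\beta$ and the target variance by $\beta^2$. To find the support, we follow [AHL] in monitoring the projection error.

---

**Algorithm 1** Q-learning with Damped Adaptive HL-Gaussian

---

Fix $m$, $N$, $\lambda$ and $\alpha\in(0,3/2]$. Set $\beta=m^{-1/2}$, $T=m^3$, $\xi=R$ and $Q^{(0)}=0$. For $k=1,\dots,N$:

1. Start a round with support $[-\xi,\xi]$ and $\Theta_1=0$.
2. For $t=1,\dots,T$, draw $(x_t,r_t,s'_t)$. With $\hat p_t$ and $Q_t$ the predictions of $\Theta_t$, set
$$\Delta_t=r_t+\gamma\max_{a'}Q^{(k-1)}(s'_t,a')-Q_t(x_t),\qquad y_t=Q_t(x_t)+\beta\Delta_t,$$
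$$\Theta_{t+1}=\Theta_t-\big(\hat p_t(x_t)-p(y_t)\big)\bar\phi(x_t)^\top.$$
3. If $\frac1T\sum_t|\mathcal E(y_t)|>2\lambda\beta\xi$, double $\xi$ and return to step 1.
4. Otherwise accept the round and set $Q^{(k)}=\frac1T\sum_tQ_t$.

Return $Q^{(N)}$ and its greedy policy $\hat\pi$.

---

Let $M=\max(R,\|Q^*\|_\infty)$ be the value scale, which the algorithm does not know. Let $J(\pi)$ be the expected discounted return of $\pi$.

**Theorem 3.3.** *There is an absolute constant $K$ with the following property. Assume pushforward coverage $C$. Given $\varepsilon,\delta\in(0,1)$ and $\Lambda\ge1$, set*

$$\lambda=\frac{\varepsilon^2(1-\gamma)^2}{4C},\qquad N=\Big\lceil\frac{\log(1/\varepsilon)}{1-\gamma}\Big\rceil,\qquad N'=N+\Big\lceil\log_2\frac{10}{1-\gamma}\Big\rceil,$$

*and choose $m\ge K\Lambda^2\lambda^{-2}\log(mN'/\delta)$. Suppose that some $(\Lambda M,M/m)$-truncation realizable $f$ satisfies*

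$$\|f\|_\infty\le M,\qquad\|f-Q^*\|_\infty\le\varepsilon_{\rm app}\le(1-\gamma)M/2.$$

*Then, with probability at least $1-\delta$:*

*(i) Algorithm 1 uses at most $N'$ rounds, and $\xi\le10M$ throughout.*

*(ii) Its output satisfies*

$$\|Q^{(N)}-Q^*\|_{L^2(\mu)}\le2\varepsilon M+\frac{2\varepsilon_{\rm app}}{1-\gamma},\qquad J(\pi^*)-J(\hat\pi)\le\frac{4\varepsilon M}{1-\gamma}+\frac{4\varepsilon_{\rm app}}{(1-\gamma)^2}.$$

For the smallest admissible $m$, the number of samples is $\tilde O\big(\Lambda^6C^6\varepsilon^{-12}(1-\gamma)^{-13}\big)$. It has no explicit dependence on $d$ or on the number of states. The running time is polynomial in this number, $d$ and $|\mathcal A|$.

The approximation term contains no factor of $C$. It has the same order as the classical bound for state aggregation with a *known* partition (Tsitsiklis & Van Roy, 1996). The support is of order $M$, which can be smaller than the default $R/(1-\gamma)$ by a factor of the horizon.

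The proof shows that each round behaves almost like a sup-norm nonexpansion around $f$. If the expected targets lie within $b$ of $f$, then the predictions leave that band by only $2M\sqrt\lambda$ in $L^2(\mu)$. Coverage is needed only for this excess, so the Bellman operator contracts $b$ at its usual rate $\gamma$.

## 4 Analytical Evaluation

We consider three questions. (i) Is the guarantee due to the loss, or only to the features? (ii) Does it give a new algorithm for a concrete class? (iii) How far can its assumptions be relaxed?

### 4.1 Comparison with the Squared Loss

**Proposition 4.1.** *There are two deterministic one-action MDPs with four states, $\gamma=3/4$ and pushforward coverage $10$ that share their transitions, data distribution and features, and satisfy the following.*

*(i) Both value functions are exactly truncation realizable and lie in $[-2,2]$. They differ by at least $1$ at every state.*

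*(ii) For every function $U$, the loss $\mathbb E(\theta^\top\bar\phi(x)-r-\gamma U(s'))^2$ has the same gradient in $\theta$ in both MDPs.*

Population TD learning and fitted Q-iteration with MSE therefore produce the same iterates in both MDPs, and have $L^1(\mu)$ error at least $1/2$ in one of them. Target networks, damping, regularization and clipping of the bootstrapped value do not change this. By Theorem 3.1, unmodified HL-Gaussian on $[-2,2]$ has limiting error at most $2w+10\sigma=O(1/m)$ in both.

### 4.2 Value Functions Given by Decision Trees

**Corollary 4.1.** *Let the state space be $\{-1,1\}^n$, and suppose that each $Q^*(\cdot,a)$ is computed by an unknown decision tree of depth $k$. Under pushforward coverage $C$, Algorithm 1 with polynomial features finds a policy with $J(\pi^*)-J(\hat\pi)\le\varepsilon R$, with probability at least $1-\delta$, in time*

$$\operatorname{poly}\big((n+1)^k,|\mathcal A|,C,(1-\gamma)^{-1},\varepsilon^{-1},\log\delta^{-1}\big).$$

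The rewards, transitions and intermediate backups need no tree structure. The dependence $n^{O(k)}$ matches the classical bound for supervised learning of such trees (Ehrenfeucht & Haussler, 1989). A tournament has $n^{\Omega(2^k)}$ trees to compare when $k\le n/2$.

### 4.3 Scope of the Guarantees

Pushforward coverage cannot simply be replaced by bounded occupancy ratios. Under that weaker condition, Foster et al. (2022) show that the sample size must grow with the number of states, even with only two candidate value functions.

Our assumption is stronger than linear realizability of $Q^*$. Our sample bound is also much larger than the $\varepsilon^{-4}$ bound of Xie & Jiang (2021), so the improvement is computational. Theorem 3.3 uses fixed features and a doubling rule. We make no claim about the gradient update of $\xi$ in [AHL].

## 5 Conclusion and Future Work

A softmax head trained by CE preserves the distribution of errors relative to truncation realizable functions. This gives polynomial-time off-policy Q-learning with a learned support and without Bellman completeness, in a setting where regression with MSE can fail. It also determines how many bins a target-tracking support needs.

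Three questions remain open: the optimal sample complexity of an efficient method, the stability of gradient-based support updates, and whether CE training drives deep features toward truncation realizability.

## References

[AHL] Adaptive HL-Gaussian: A value function learning method with dynamic support adjustment. Manuscript.

Angelopoulos, Jordan & Tibshirani (2025). Gradient equilibrium in online learning: Theory and applications.

Ayoub et al. (2024). Switching the loss reduces the cost in batch reinforcement learning. arXiv:2403.05385.

Ayoub et al. (2025). Rectifying regression in reinforcement learning. arXiv:2510.00885.

Baird (1995). Residual algorithms: Reinforcement learning with function approximation. ICML.

Chang, Osa & Harada (2026). Learning the supports for categorical critic in reinforcement learning. arXiv:2607.01880.

Chen & Jiang (2019). Information-theoretic considerations in batch reinforcement learning. ICML.

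Ehrenfeucht & Haussler (1989). Learning decision trees from random examples. Information and Computation.

Farebrother et al. (2024). Stop regressing: Training value functions via classification for scalable deep RL. arXiv:2403.03950.

Foster, Krishnamurthy, Simchi-Levi & Xu (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. COLT.

Gopalan, Kalai, Reingold, Sharan & Wieder (2022). Omnipredictors. ITCS.

Gordon (1995). Stable function approximation in dynamic programming. ICML.

Hébert-Johnson, Kim, Reingold & Rothblum (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. ICML.

Imani & White (2018). Improving regression performance with distributional losses. ICML.

Kakade & Langford (2002). Approximately optimal approximate reinforcement learning. ICML.

Munos (2007). Performance bounds in $L_p$-norm for approximate value iteration. SIAM J. Control Optim.

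Perdomo, Krishnamurthy, Bartlett & Kakade (2023). A complete characterization of linear estimators for offline policy evaluation. JMLR.

Proximal Actor-Critic (2026). arXiv:2612.10857.

Settai, Kozuno & Ito (2026). On the convergence of semi-gradient TD: A mean field perspective. arXiv:2610.20014.

Tsitsiklis & Van Roy (1996). Feature-based methods for large scale dynamic programming. Machine Learning.

van der Laan & Kallus (2025). Soft fitted Q-iteration without Bellman completeness: Occupancy reweighting and temperature annealing. arXiv:2512.23927.

Wang, Zhou, Wu, Kallus & Sun (2023). The benefits of being distributional: Small-loss bounds for reinforcement learning. arXiv:2305.15703.

Xie & Jiang (2021). Batch value-function approximation with only realizability. ICML.

Zanette (2023). When is realizability sufficient for off-policy reinforcement learning? arXiv:2211.05311.

# A Related Work

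**Off-Policy Learning without Completeness.** Averagers and state aggregation are stable because they do not expand the sup norm (Gordon, 1995; Tsitsiklis & Van Roy, 1996). That property is generally lost when features are added. The closest work to ours is Xie & Jiang (2021), who build piecewise constant projections from the level sets of pairs of candidates. We take from them the coverage assumption and the idea that the level sets of $Q^*$ can stand in for completeness. Our contribution is that a convex CE fit exploits these level sets without searching for them.

Zanette (2023) gives statistical guarantees without completeness and leaves efficient computation open. Other recent approaches reweight the data (van der Laan & Kallus, 2025) or require sufficiently strong regularization (Settai et al., 2026). Propagating errors through coverage coefficients follows Munos (2007). Proposition 4.1 adapts the moment-indistinguishability argument of Perdomo et al. (2023).

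**Cross-Entropy in RL.** Wang et al. (2023) and Ayoub et al. (2024) prove faster rates for log losses under completeness assumptions. Ayoub et al. (2025) report gains from CE losses with linear features. Damped targets appear with binary CE in Proximal Actor-Critic (2026).

Equation (2) is the usual moment matching of exponential families. Using such conditions to control many convex losses at once is the idea behind multicalibration and omniprediction (Hébert-Johnson et al., 2018; Gopalan et al., 2022). Lemma B.3 uses the principle that slowly growing weights force a small average gradient (Angelopoulos et al., 2025).

# B Proofs

Throughout, $\bar y$ denotes $y$ clipped to the current support.

## B.1 Proof of Proposition 3.1

For each bin $i$, define the signed measure

$$\chi_i(E)=\mathbb E\big[(\hat p_i(x)-p_i(y))\mathbf 1\{f(x)\in E\}\big].$$

For every real $u$, the function $(u-f)_+=u-\min(f,u)$ is linear in $\bar\phi$. So (2) gives $\int(u-v)_+\,d\chi_i(v)=0$. Taking the right derivative in $u$ gives $\chi_i((-\infty,u])=0$, and hence $\chi_i=0$.

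Thus $(f(x),\hat Z)$ and $(f(x),Z)$ have the same law. Since $Q(x)=\mathbb E[\hat Z\mid x]$, Jensen's inequality gives (4). $\square$

## B.2 Proofs of Theorem 3.1 and Theorem 3.2

**Lemma B.1.** *For every real $y$, every $\tau>0$ and $Z\sim p(y)$,*

$$\mathbb E|Z-\bar y|\le\sigma+w/2,\qquad\mathbb Ee^{\tau|Z-\bar y|}\le2e^{\tau w/2+\tau^2\sigma^2/2}.$$

*Proof.* Let $X$ be the truncated Gaussian before binning, so that $|Z-X|\le w/2$. The density of $|X-\bar y|$ at $v\ge0$ is proportional to $e^{-v^2/2\sigma^2}$ times a nonincreasing function of $v$. If $y=\bar y$, that function counts how many of $y\pm v$ lie in the support. Otherwise it is $e^{-v|y-\bar y|/\sigma^2}\mathbf 1\{v\le2\xi\}$. So $|X-\bar y|$ is stochastically dominated by $|\mathcal N(0,\sigma^2)|$, which gives both bounds. $\square$

*Proof of Theorem 3.1(i).* Let $e_k=Q_k-f$. Since $f$ takes values in the support,

$$|\bar y-f(x)|\le|y-f(x)|\le\nu+\gamma\max_{a'}|e_k(s',a')|.$$

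Apply (4) with $\psi(e)=e^{\tau|e|}$, then Lemma B.1, Jensen's inequality for $v\mapsto v^\gamma$, and average coverage. This gives

$$\mathbb E_\mu e^{\tau|e_{k+1}|}\le2e^{\tau(\nu+w/2)+\tau^2\sigma^2/2}\big(C\,\mathbb E_\mu e^{\tau|e_k|}\big)^\gamma.$$

Take $\tau=\sqrt{2\log(2C)}/\sigma$ and let $F_k=\tau^{-1}\log\mathbb E_\mu e^{\tau|e_k|}$. Then

$$F_{k+1}\le\gamma F_k+\nu+w/2+\sigma\sqrt{2\log(2C)}.$$

The claim follows from $F_0\le\|e_0\|_\infty$ and $\mathbb E_\mu|e_k|\le F_k$. $\square$

*Proof of Theorem 3.2(i).* By (4) with $f=0$ and Lemma B.1, every $x$ satisfies

$$e^{\tau|Q_{k+1}(x)|}\le C\,\mathbb E_\mu e^{\tau|Q_{k+1}|}\le2Ce^{\tau(Y_k+w_k/2)+\tau^2\sigma_k^2/2}.$$

Optimizing $\tau$ gives $\|Q_{k+1}\|_\infty\le Y_k+w_k/2+\sigma_k\sqrt{2\log(2C)}$. Substituting $w_k=2\eta Y_k/m$ yields

$$Y_{k+1}\le R+\big(\gamma+(1-\gamma)m^*(C)/m\big)Y_k,$$

which proves the claim. $\square$

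The lower bounds use a fit that extrapolates into the tail of the smoothing noise.

**Lemma B.2.** *Fix $\alpha>0$, $A\ge1$, $D_0\in(0,1/2]$ and $\epsilon\in(0,1]$, and let $L=2/(D_0\epsilon)$. Consider states $\mathsf a,\mathsf b,\mathsf c$ with weights proportional to $1,1,e^{-h^2/2}$, a scalar feature proportional to $-1,0,L$, and targets $Y-G,Y,Y$. Suppose that $D=G/(h\sigma)\in[D_0,1/2]$, and that the support contains $[Y-G,Y+h\sigma]$ and has length at most $Ah\sigma$. If $h$ is large enough in terms of the fixed constants, then the exact fit satisfies*

$$|Q(\mathsf c)-(Y-G+h\sigma)|\le\epsilon h\sigma.$$

*Proof.* All target probabilities are positive, so the convex loss has a minimizer, and every exact fit is one. Asymptotic notation below refers to $h\to\infty$ and depends only on the fixed constants.

Write $\omega=e^{-h^2/2}$, $p=p(Y)$, $q=p(Y-G)$, $\pi=\hat p(\mathsf c)$ and $\zeta_i=(z_i-Y)/(h\sigma)$. There are $O(h)$ bins, each of width $\sigma/\alpha$, and $|\zeta_i|\le A$. The Gaussian normalizers lie in $[1/3,1]$. Hence

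$$p_i=e^{-h^2\zeta_i^2/2+O(h)},\qquad q_i=e^{-h^2(\zeta_i+D)^2/2+O(h)}.$$

Equation (2) and the linearity of the logits give, for some $c_0>0$,

$$\hat p(\mathsf a)=q+L\omega(\pi-p),\qquad\hat p(\mathsf b)=p-(L+1)\omega(\pi-p),\qquad\pi_i=c_0\,\hat p_i(\mathsf b)\Big(\frac{\hat p_i(\mathsf b)}{\hat p_i(\mathsf a)}\Big)^L.$$

Define $\Phi(\zeta)=\min\{(\zeta+D)^2,1\}-\zeta^2$ and $\zeta^\circ=1-D$. Using the first term of the minimum for $\zeta\le\zeta^\circ$ and the second for $\zeta\ge\zeta^\circ$, we get

$$\Phi(\zeta)\le\Phi(\zeta^\circ)-2D|\zeta-\zeta^\circ|,\tag{6}$$

with equality on $[0,\zeta^\circ]$.

Call bin $i$ *heavy* if $\pi_i\ge e^{-h}$. A heavy bin satisfies $\hat p_i(\mathsf a)\ge e^{-O(h)}\max(q_i,\omega)$. This is immediate if $p_i\le\pi_i/2$. Otherwise $p_i>e^{-h}/2$, so $\zeta_i=o(1)$. Then $q_i/\omega\to\infty$, and $\hat p_i(\mathsf a)\ge q_i/2$. Since also $\hat p_i(\mathsf b)\le\min(1,2p_i)$, every heavy bin satisfies

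$$e^{-h}\le c_0\exp\big(Lh^2\Phi(\zeta_i)/2+O(h)\big).\tag{7}$$

Now let bin $j$ contain the point with coordinate $\zeta^\circ-\epsilon/4$. Both $p_j/\omega$ and $q_j/\omega$ tend to infinity. So $\hat p_j(\mathsf b)\ge p_j/2\ge\omega$ and $\hat p_j(\mathsf a)\le2q_j$, which gives

$$1\ge\pi_j\ge c_0\,\omega\exp\big(Lh^2\Phi(\zeta_j)/2-O(h)\big).\tag{8}$$

Eliminating $c_0$ from (7) and (8) yields $\Phi(\zeta_i)\ge\Phi(\zeta_j)-1/L-o(1)$. By (6), every heavy bin therefore has

$$|\zeta_i-\zeta^\circ|\le\frac\epsilon4+\frac1{2D_0L}+o(1)=\frac\epsilon2+o(1).$$

The other bins have total mass $O(he^{-h})$. Averaging over $\pi$ proves the lemma. $\square$

**The six-state chain.** Fix $\kappa\in(0,1/5]$. Take two copies $(\mathsf a_j,\mathsf b_j,\mathsf c_j)$ of the states in Lemma B.2, with parameters $h_1=h$ and $h_2=(1-\kappa)h$, and use $\epsilon=\kappa/4$. Give each copy its own indicator feature and its own scalar feature, so that the loss separates.

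All rewards are zero. Both states $\mathsf a_j$ move to $\mathsf c_2$, and all other states move to $\mathsf c_1$. After normalization, $\min_x\mu(x)\ge1/C$ with $C=6e^{h^2/2}$, which also implies coverage $C$. Put

$$Y_k=\gamma Q_k(\mathsf c_1),\qquad G_k=\gamma\big(Q_k(\mathsf c_1)-Q_k(\mathsf c_2)\big).$$

Whenever Lemma B.2 applies to both copies,

$$\big|Q_{k+1}(\mathsf c_j)-\gamma Q_k(\mathsf c_2)-h_j\sigma_k\big|\le\frac{\kappa h\sigma_k}4,\qquad\text{and hence}\qquad\frac{G_{k+1}}{\gamma\kappa h\sigma_k}\in\Big[\frac12,\frac32\Big].\tag{9}$$

*Proof of Theorem 3.1(ii).* Take $\xi=1$ and define $h$ by $h\sigma=(1-\gamma)/3$, so that $h\to\infty$ with $m$. Start from $Q_0(\mathsf c_1)=\kappa h\sigma$ and $Q_0(\mathsf c_2)=0$. Consider the conditions

$$0\le Q_k(\mathsf c_2)\le Q_k(\mathsf c_1)\le2/3,\qquad G_k/(\gamma\kappa h\sigma)\in[1/2,3/2].$$

They hold at $k=0$. They allow Lemma B.2 with $D_0=\gamma\kappa/2$ and $A=8/(1-\gamma)$, and (9) preserves them. Therefore

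$$\liminf_kQ_k(\mathsf c_2)\ge\frac{(1-2\kappa)h\sigma}{1-\gamma}.$$

By (2) and Lemma B.1, $\mathbb E_\mu Q_{k+1}=\mathbb EZ\ge\gamma Q_k(\mathsf c_2)-\sigma-w/2$. Finally, $\sqrt{2\log(2C)}=h+o(1)$. Choosing $\kappa$ small and then $m$ large proves the claim. $\square$

*Proof of Theorem 3.2(ii).* Choose $\rho$ with

$$\frac{1-\gamma}\gamma<\rho<\eta-1,\qquad\frac{1-\gamma}{\gamma\rho}>1-\varepsilon.$$

Then choose $\kappa$ so small that $\Gamma=\gamma(1+\rho-3\kappa\rho)>1$. Set $h=\rho m/(2\alpha\eta)$. Start from $Q_0(\mathsf c_1)=1$ and $Q_0(\mathsf c_2)=1-\kappa\rho$. We show by induction that

$$Y_k>0,\qquad\frac{\kappa\rho}{2\eta}\le\frac{G_k}{Y_k}\le2\kappa\rho.\tag{10}$$

We may assume $\kappa\rho<1/2$. Under (10), $Y_k$ is then the largest absolute target, so rule (5) gives $h\sigma_k=\rho Y_k$. Since $1+\rho<\eta$, Lemma B.2 applies with $D_0=\kappa/(2\eta)$ and $A=3\eta/\rho$.

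By (9), $Y_{k+1}\ge\Gamma Y_k$. Also $Y_{k+1}\le\gamma\xi_k=\gamma\eta Y_k$. These two bounds and the second part of (9) give (10) at $k+1$.

Thus $\xi_k\ge\Gamma^k\xi_0$. As $m\to\infty$, the ratio $m/m^*(C)$ tends to $(1-\gamma)/(\gamma\rho)>1-\varepsilon$. $\square$

## B.3 Proof of Theorem 3.3

Within a round, abbreviate $\hat p_t=\hat p_t(x_t)$, $p_t=p(y_t)$ and $\bar\phi_t=\bar\phi(x_t)$, and write $\operatorname{avg}$ for $\frac1T\sum_t$. All $O(\cdot)$ constants in this subsection are absolute.

**Lemma B.3.** *For every sequence of data and every matrix $W$,*

$$\operatorname{avg}\langle\hat p_t-p_t,W\bar\phi_t\rangle\le\|W\|_F\sqrt{2\log m/T}.$$

*Proof.* The entries of $p_t-\hat p_t$ sum to zero. Writing $H$ for entropy, we therefore have

$$\langle p_t-\hat p_t,\Theta_t\bar\phi_t\rangle=H(\hat p_t)-H(p_t)-\mathrm{KL}(p_t\|\hat p_t)\le\log m-\mathrm{KL}(p_t\|\hat p_t).$$

The same fact and Pinsker's inequality give

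$$\|p_t-\hat p_t\|_2^2\le\tfrac12\|p_t-\hat p_t\|_1^2\le\mathrm{KL}(p_t\|\hat p_t).$$

Since $\|\bar\phi_t\|^2\le2$, expanding the update yields $\|\Theta_{t+1}\|_F^2\le\|\Theta_t\|_F^2+2\log m$. The average in the lemma equals $-\langle\Theta_{T+1},W\rangle/T$, so Cauchy–Schwarz completes the proof. $\square$

**Lemma B.4.** *Under the assumptions of Theorem 3.3, suppose a round starts with $\xi\le10M$ and $\|\mathcal TQ^{(k-1)}-f\|_\infty\le b\le3M$. With conditional probability at least $1-\delta/N'$, both of the following hold.*

*(a) If the round is accepted, then $\mathbb E_\mu(|Q^{(k)}-f|-b)_+^2\le4\lambda M^2$.*

*(b) If $\xi\ge5M$, then the round is accepted.*

*Proof.* Let $\psi(e)=\frac12(|e|-b)_+^2$ and $c_t(z)=\psi(z-f(x_t))$. Each $c_t$ is convex, its derivative is $1$-Lipschitz, and $|c_t'|\le11M$ on the support. The radius never decreases, so $\|Q^{(k-1)}\|_\infty\le\xi$ and $|\Delta_t|\le3\xi$. Write $q_t=Q_t(x_t)$, and let $o_t=(y_t-\bar y_t)/\beta$ be the scaled overflow.

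*Step 1: the test function is nearly linear in the features.* Fix $i$ and let $g(v)=\psi(z_i-v)$. For $|v|\le M$, Taylor's formula gives

$$g(v)=g(M)-g'(M)(M-v)_++\int_{-M}^Mg''(u)(u-v)_+\,du.$$

Here $g(M)=O(M^2)$, $|g'(M)|=O(M)$ and $0\le g''\le1$. By (3), each $(u-f)_+$ with $|u|\le M$ is uniformly within $M/m$ of a linear function whose weight norm is at most $2\Lambda M$. The set of functions with this property is convex, symmetric and closed.

Hence some vector $W_i$ of norm $O(\Lambda M^2)$ satisfies

$$\|\psi(z_i-f)-W_i^\top\bar\phi\|_\infty=O(M^2/m).$$

Apply Lemma B.3 to the matrix with rows $W_i$. As $T=m^3$,

$$\operatorname{avg}\sum_i(\hat p_{t,i}-p_{t,i})c_t(z_i)\le O\big(\Lambda M^2\sqrt{\log m}/m\big).\tag{11}$$

*Step 2: from histograms to scalars.* Jensen's inequality gives $\sum_i\hat p_{t,i}c_t(z_i)\ge c_t(q_t)$. Since $\sigma+w/2\le4\xi/m$, Lemma B.1 gives $\sum_ip_{t,i}c_t(z_i)\le c_t(\bar y_t)+O(M^2/m)$.

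We have $q_t-\bar y_t=\beta(o_t-\Delta_t)$ and $|q_t-\bar y_t|\le\beta|\Delta_t|$. Convexity and smoothness then give

$$c_t(q_t)-c_t(\bar y_t)\ge c_t'(\bar y_t)(q_t-\bar y_t)\ge-\beta c_t'(q_t)\Delta_t-\beta^2\Delta_t^2+\beta c_t'(\bar y_t)o_t.$$

Insert these bounds in (11) and divide by $\beta=m^{-1/2}$:

$$\operatorname{avg}\big[-c_t'(q_t)\Delta_t+c_t'(\bar y_t)o_t\big]\le O\big(\Lambda M^2\sqrt{\log m/m}\big).\tag{12}$$

*Step 3: averaging out the noise.* Let $e_t=Q_t-f$. Given the past, the mean of $-c_t'(q_t)\Delta_t$ is

$$\mathbb E_\mu\Big[\psi'(e_t)\big(e_t-(\mathcal TQ^{(k-1)}-f)\big)\Big]\ge\mathbb E_\mu(|e_t|-b)_+^2,$$

because $\psi'(e)=\operatorname{sign}(e)(|e|-b)_+$ and $|\mathcal TQ^{(k-1)}-f|\le b$. Each term $c_t'(q_t)\Delta_t$ is $O(M^2)$. Combine (12) with the Azuma–Hoeffding inequality. For large enough $K$, with probability at least $1-\delta/N'$,

$$\operatorname{avg}\mathbb E_\mu(|e_t|-b)_+^2+\operatorname{avg}c_t'(\bar y_t)o_t\le\lambda M^2.\tag{13}$$

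*Step 4: the support test.* For large enough $K$ we also have $4\beta\le\lambda$. By Lemma B.1,

$$|\mathcal E(y_t)+\beta o_t|\le4\xi/m\le\lambda\beta\xi.$$

So acceptance implies $\operatorname{avg}|o_t|\le3\lambda\xi$, and $\operatorname{avg}|o_t|\le\lambda\xi$ implies acceptance.

If $o_t\ne0$, then $\bar y_t=\xi\operatorname{sign}(o_t)$. Since $|f|\le M$ and $b\le3M$,

$$c_t'(\bar y_t)o_t\ge\begin{cases}-M|o_t|&\text{if }\xi<M,\\0&\text{if }M\le\xi<5M,\\M|o_t|&\text{if }\xi\ge5M.\end{cases}$$

In an accepted round, the second term of (13) is therefore at least $-3\lambda M^2$. Convexity of $\psi$ and $Q^{(k)}=\operatorname{avg}Q_t$ give (a). If $\xi\ge5M$, then (13) gives $\operatorname{avg}|o_t|\le\lambda M\le\lambda\xi$, which proves (b). $\square$

*Proof of Theorem 3.3.* Define $U_0=M$ and $U_k=\gamma U_{k-1}+2\varepsilon_{\rm app}+(1-\gamma)\varepsilon M$. Then

$$U_k\le\gamma^kM+\varepsilon M+\frac{2\varepsilon_{\rm app}}{1-\gamma}\le3M.$$

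We show that, as long as the conclusions of Lemma B.4 have held in all earlier rounds,

$$\xi\le10M\qquad\text{and}\qquad\|\mathcal TQ^{(k)}-Q^*\|_\infty\le\gamma U_k.$$

Both bounds hold initially. At stage $k$, apply the lemma with $b=\gamma U_{k-1}+\varepsilon_{\rm app}\le U_k$. By (b), the radius doubles only when it is below $5M$, so it remains at most $10M$.

When the round is accepted, let $E_k=(|Q^{(k)}-f|-b)_+$. By (a),

$$|Q^{(k)}-Q^*|\le\gamma U_{k-1}+2\varepsilon_{\rm app}+E_k,\qquad\sqrt{C\,\mathbb E_\mu E_k^2}\le(1-\gamma)\varepsilon M.\tag{14}$$

Let $s'$ follow any transition law or the initial law. Applying Cauchy–Schwarz, and then (1) with $g=E_k^2$, gives

$$\mathbb E\max_{a'}\big|Q^{(k)}-Q^*\big|(s',a')\le U_k.\tag{15}$$

Hence $\|\mathcal TQ^{(k)}-Q^*\|_\infty\le\gamma U_k$, which completes the induction.

Since $M\le R/(1-\gamma)$, there are at most $N'-N$ doublings. A union bound over the first $N'$ rounds shows that the induction runs to completion with probability at least $1-\delta$. This proves (i).

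We have $\gamma^N\le\varepsilon$, so $U_N\le2\varepsilon M+2\varepsilon_{\rm app}/(1-\gamma)$. The value bound follows from (14). For the policy, use the performance difference identity (Kakade & Langford, 2002):

$$J(\pi^*)-J(\hat\pi)=\sum_{j\ge0}\gamma^j\,\mathbb E_{\hat\pi}\Big[\max_aQ^*(s_j,a)-Q^*(s_j,\hat\pi(s_j))\Big].$$

Each bracket is at most $2\max_a|Q^{(N)}-Q^*|(s_j,a)$. The law of $s_j$ is the initial law or a mixture of transition laws. So (15) bounds the sum by $2U_N/(1-\gamma)$. $\square$

## B.4 Proofs of Proposition 4.1 and Corollary 4.1

*Proof of Proposition 4.1.* The states are $s\in\{0,1\}^2$, with $\phi(s)=s/\sqrt2$. The two MDPs, with rewards $r_j$ and values $Q_j^*$, are as follows.

| $s$ | $\mu$ | $s'$ | $r_1$ | $Q_1^*$ | $r_2$ | $Q_2^*$ |
|---|---|---|---|---|---|---|
| 00 | 3/10 | 00 | 1/4 | 1 | 0 | 0 |
| 10 | 3/10 | 11 | 1/2 | 2 | 3/4 | 0 |
| 01 | 3/10 | 11 | −1/2 | 1 | −1/4 | −1 |
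| 11 | 1/10 | 11 | 1/2 | 2 | −1/4 | −1 |

The Bellman equations can be checked row by row. Coverage holds because $\min\mu=1/10$. Each value function depends on one bit, so its truncations are affine in $s$. Their difference is $1+s_1+s_2\ge1$.

Finally, $\mu\cdot(r_1-r_2)=\frac3{40}(1,-1,-1,1)$ is orthogonal to $1$, $s_1$ and $s_2$. So $\mathbb E[r\bar\phi]$ is the same in both MDPs, and the gradient depends on the rewards only through this vector. $\square$

*Proof of Corollary 4.1.* Let $n_k\le(n+1)^k$ be the number of subsets $I\subseteq\{1,\dots,n\}$ with $|I|\le k$. Use the features

$$\phi_{a',I}(s,a)=n_k^{-1/2}\,\mathbf 1\{a=a'\}\prod_{i\in I}s_i,$$

which satisfy $\|\phi\|=1$. For $|u|\le\|Q^*\|_\infty$, each function $\min(Q^*(\cdot,a),u)$ is a depth-$k$ tree bounded by $M$. It is therefore a multilinear polynomial of degree at most $k$. By Parseval's identity, its coefficient vector has norm at most $M$.

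Thus $Q^*$ is $(M\sqrt{|\mathcal A|n_k},0)$-truncation realizable. Apply Theorem 3.3 with $f=Q^*$, $\Lambda=\sqrt{|\mathcal A|n_k}$ and accuracy parameter $\varepsilon(1-\gamma)^2/4$, and use $M\le R/(1-\gamma)$. $\square$
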